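\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm,cite}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\x}{{\bm{x}}}
\newcommand{\xo}{{\bm{x}}^{\text{o}}}
\newcommand{\vc}{{\bm{c}}}
\newcommand{\valph}{{\bm{\alpha}}}
\newcommand{\bE}{{\mathbb{E}}}
\newcommand{\bR}{{\mathbb{R}}}
\newcommand{\cH}{{\mathcal{H}}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\gsm}{\gamma_{\text{sm}}}
\newcommand{\Rmx}{R_{\text{mx}}}
\newcommand{\tsqed}{\hfill\ensuremath{\square}}

\begin{document}
\title{Linearly Convergent Mixup Learning in Subquadratic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mixup turns $m$ original examples into a training set whose size $n$ can be much larger than $m$.
Obi, Saito, Sasaki and Kato solved the resulting kernel learning problem to high accuracy in $\tO(n(n+\chi))$ operations, where $\chi$ is the condition number.
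Accelerated stochastic methods need $\tO(n(n+\sqrt{n\chi}))$ operations.
We improve both bounds by a polynomial factor, for every smooth convex loss and without assuming a low input dimension.
For polynomial kernels, and for RBF, Laplace and Mat\'ern kernels of any bandwidth, the leading factor $n$ of the accelerated bound can be replaced by $m^{5/4+\xi}$ for any fixed $\xi>0$.
For polynomial kernels and RBF kernels of moderate bandwidth, the total cost falls to $\tO(n+m^{25/8+\xi})$ when $n\ge m^{2}\ge\chi$.
This is about $n^{1.57}$ at $n=m^{2}$ and nearly linear once $n\ge m^{3.13}$.
The algorithm evaluates no convex conjugate and has no step size to tune.
We also reduce $4$-clique detection to learning from randomly mixed data, which gives a matching conditional lower bound.
\end{abstract}

\section{Introduction}
Mixup~\cite{mixup} enlarges a small dataset by interpolating pairs of examples.
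For a kernel machine this is expensive: multiplying the number of examples by $100$ multiplies the size of the kernel matrix by $10{,}000$.
Shankar et al.~\cite{shankar} identified the cost of augmentation as a major obstacle for kernel methods.

Obi et al.~\cite{obi} studied mixup learning in a reproducing kernel Hilbert space (RKHS).
Their main theorem gives linear convergence, with $\tO(n+\chi)$ iterations of cost $O(n)$ each.
Acceleration lowers the iteration count to $\tO(n+\sqrt{n\chi})$, but the total remains at least $n^{2}$.
These methods treat the $n$ inputs as unrelated points, although all of them lie on segments between $m$ points.

This paper uses that geometry to go below $n^{2}$ while solving the same optimization problem.
There are two ingredients.
The first turns a product between a mixup kernel matrix and a vector into a few products of much smaller matrices.
The second is an optimizer that attains the accelerated stochastic rate, yet accesses the kernel only through such products.
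Table~\ref{tab:cost} summarizes our main result, Theorem~\ref{thm:main}.

\begin{table}[ht]
\centering
\caption{Operation counts, without logarithms and arbitrarily small exponents.\label{tab:cost}}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
Method & Total cost & $n=m^{2}$, $\chi\le n$\\
\hline
Obi et al.~\cite[Theorem 1]{obi} & $n(n+\chi)$ & $n^{2}$\\
Accelerated methods~\cite{asdca,lanzhou,katyusha} & $n(n+\sqrt{n\chi})$ & $n^{2}$\\
Theorem~\ref{thm:main}(a) & $m^{5/4}(n+\sqrt{n\chi})$ & $n^{13/8}$\\
Theorem~\ref{thm:main}(b), for $n\ge m^{2}$ & $n+\sqrt{n\chi}+m^{25/8}+m^{17/8}\sqrt{\chi}$ & $n^{25/16}$\\
\hline
\end{tabular}
\end{table}

Section~\ref{s:related} discusses earlier work, and Section~\ref{s:primal} fixes the problem and the cost model.
Section~\ref{s:naive} explains why the obvious shortcuts fail.
Sections~\ref{s:factor} and~\ref{s:rec} develop the two ingredients.
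Section~\ref{s:runtime} states the upper and lower bounds on the runtime, and Section~\ref{s:concl} lists what remains open.
The proofs are in the appendices.

\section{Related Work}
\label{s:related}
Mochida et al.~\cite{mochida} gave a dual method for mixup learning with the hinge loss.
Obi et al.~\cite{obi} treated smooth losses by adapting stochastic dual coordinate ascent (SDCA)~\cite{sdca}.
The accelerated iteration count is available from~\cite{asdca,lanzhou,katyusha}, and the last two of these methods need no conjugates.
That count is essentially optimal for black-box finite sums~\cite{woodworth}, so we claim no novelty for acceleration itself.

Interior point methods~\cite{lsz} and spectrum-adaptive solvers~\cite{ds} improve the dependence on conditioning, but on a dense kernel matrix their bounds are at least $n^{2}$.
Nystr\"om methods~\cite{mbr} are faster when the matrix is close to low rank, and fast Gauss transforms~\cite{fgt,ifgt} are faster in low dimension.
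For unstructured data in high dimension, Backurs et al.~\cite{bis} showed that accurate Gaussian kernel SVM and ridge regression require nearly quadratic time under the Strong Exponential Time Hypothesis.
To our knowledge, no subquadratic high-accuracy bound was known for high-dimensional mixup data with an RBF kernel and $n\le m^{2}$.

The closest structural result is the generalized vec trick of Airola and Pahikkala~\cite{airola}.
It applies to kernels on pairs of the form $A_{ik}B_{jl}$.
A mixup kernel couples both parents of one example with both parents of the other, so it is not of that form.
We evaluate it with the matrix product used for $4$-clique detection~\cite{eg}, after a cellwise Taylor expansion as in~\cite{ifgt}.

Our optimizer also builds on known ideas.
Its gradient-corrected subproblem comes from SVRG~\cite{svrg} and DANE~\cite{dane}, and an accelerated minibatch version appears in~\cite{wangzhang}.
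We analyze it by replace-one stability~\cite{bousquet}, which was applied to minibatch proximal steps in~\cite{wws}.
The outer loop is the accelerated proximal point method~\cite{guler,frostig,catalyst}.
Alternating between stronger regularization and a smaller sample follows the recursive preconditioning of Derezi\'nski and Sidford~\cite{ds} for quadratic problems.

\section{Primal problem}
\label{s:primal}
Let $\xo_{1},\dots,\xo_{m}\in\bR^{d}$ be the original inputs, and let $n\ge m\ge 8$.
Training example $p\in[n]$ is given by two \emph{parents} $i_{p},j_{p}\in[m]$, a weight $\eta_{p}\in[0,1]$ and a label $y_{p}\in[-1,1]$.
Its input is
\begin{equation}
\x_{p}=\bar\eta_{p}\xo_{i_{p}}+\eta_{p}\xo_{j_{p}},\qquad \bar\eta_{p}:=1-\eta_{p}.
\end{equation}
An unmixed example has $\eta_{p}=0$.
Our upper bounds hold for arbitrary parents and weights.
To cover mixing within fixed minibatches, suppose that $[m]$ is split into $O(m/B)$ groups of size at most $B$, with the two parents of each example in the same group.
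The choice $B=m$ is always valid.

Let $\phi_{0}:\bR\to\bR$ be convex with a $1/\gsm$-Lipschitz derivative.
As in~\cite{obi}, the goal is to minimize
\begin{equation}
R[f]:=\frac{\lambda}{2}\|f\|^{2}+\frac1n\sum_{p=1}^{n}\phi_{p}(f(\x_{p})),
\qquad
\phi_{p}(z):=\frac{1+y_{p}}{2}\phi_{0}(z)+\frac{1-y_{p}}{2}\phi_{0}(-z),
\end{equation}
over the RKHS $\cH_{\kappa}$ of a kernel $\kappa$.
Denote the minimizer by $f_{\star}$ and the kernel matrix by $K:=[\kappa(\x_{p},\x_{q})]$.
An algorithm outputs $\valph\in\bR^{n}$, which represents $f_{\valph}:=\sum_{p}\alpha_{p}\kappa(\x_{p},\cdot)$.
Put
\begin{equation}
\Rmx^{2}:=\max_{p}K_{pp},\qquad
L:=\lambda+\frac{\Rmx^{2}}{\gsm},\qquad
\chi:=\frac{L}{\lambda},\qquad
h_{0}:=\frac{\Rmx^{2}\,\phi_{0}'(0)^{2}}{\lambda}.
\end{equation}

We consider two families of kernels.
A \emph{polynomial kernel} is $(c_{0}+\langle\x,\x'\rangle)^{r}$ with $c_{0}\ge0$ and a fixed degree $r$.
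A \emph{radial kernel} of bandwidth $\sigma$ is
\begin{equation}\label{eq:radial}
\kappa(\x,\x')=\int_{0}^{\infty}\exp\Big(-\frac{u\|\x-\x'\|^{2}}{2\sigma^{2}}\Big)\,d\varrho(u),
\end{equation}
where $\varrho$ is a fixed probability measure with $\int(u^{c}+u^{-c})\,d\varrho<\infty$ for some $c>0$.
The point mass at $1$ gives the RBF kernel.
The Laplace, Mat\'ern and rational quadratic kernels are also of this form.
Gauss quadrature rules for $\varrho$ do not depend on the data and are regarded as given.
Let $\Delta:=\max_{i,j}\|\xo_{i}-\xo_{j}\|/\sigma$.

We count operations on real numbers.
Arithmetic, comparisons, $\exp$, $\log$, square roots, random draws and evaluations of $\phi_{0}'$ have unit cost.
For every method we omit the cost of forming the Gram matrix $G:=[\langle\xo_{i},\xo_{j}\rangle]$, and we also omit $\tO(md)$ operations for projecting the originals.
When $B=m$ and $d\le\min\{n,m^{2}\}$, our bounds cover these costs anyway.

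Fix a constant $\xi\in(0,1/4]$.
The notation $\tO$ hides powers of the logarithms of $n$, $\chi$, $d$ and $2+\Delta$, and of the accuracy and confidence parameters $h_{0}/\epsilon$, $1/\theta$ and $1/\zeta$ where these occur.
Hidden constants and powers may depend on $\xi$, $r$ and $\varrho$.

Let $\omega(s)$ be the exponent of multiplying an $m\times m^{s}$ matrix by an $m^{s}\times m$ matrix, and let $\omega:=\omega(1)$.
Such a product costs $O(m^{\omega(s)+\xi})$, uniformly in $s\in[1,2]$.
The function $\omega(s)$ is convex and satisfies~\cite{lotti}
\begin{equation}\label{eq:omega}
\max\Big\{1+s,\ \frac{2+s}{3}\,\omega\Big\}\le\omega(s)\le 2+s.
\end{equation}
Only our numerical exponents use the recent bounds $\omega\le9/4$~\cite{openai} and $\omega(s)\le1+s+1/(4s)$ for $s\ge1$~\cite{uznanski}.
The latter gives $\omega(2)\le25/8$.

\section{Na\"{i}ve speedups and their challenges}
\label{s:naive}
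Theorem~1 of~\cite{obi} reaches expected primal error $\epsilon$ after $\beta^{-1}\log(h_{\text{D}}^{(0)}/(\beta\epsilon))$ iterations.
Here $\beta^{-1}=n+\chi-1$, and $h_{\text{D}}^{(0)}$ is the initial dual error.
Every iteration reads one row of $K$.

One might hope that mixup makes $K$ nearly low rank, but this is false in general.
Take orthonormal originals, all $\binom m2$ midpoints, and the RBF kernel with $\sigma=1$.
If $p$ and $q$ share $k$ parents, then $K_{pq}=e^{-1/2}(1+a)^{k}$ with $a:=e^{1/4}-1$.
With the example--parent incidence matrix $E$, we get
\begin{equation}
K=e^{-1/2}\big(\bm 1\bm 1^{\top}+aEE^{\top}+a^{2}I\big)\succeq e^{-1/2}a^{2}I.
\end{equation}

A fast product with $K$ is not enough either.
The accelerated gradient method uses $\tO(\sqrt\chi)$ such products.
For $n=m^{2}=\chi$, the product of the next section would then give a total of about $n^{25/16+1/2}$, which exceeds $n^{2}$.
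Stochastic methods make far fewer passes over $K$, but they read it one row at a time.
We therefore need both a fast product and an optimizer that can use it.

\section{Factorization approach}
\label{s:factor}
Let examples $p$ and $q$ have parents $(i,j)$ and $(k,l)$. Then
\begin{equation}\label{eq:four}
\langle\x_{p},\x_{q}\rangle
=\bar\eta_{p}\bar\eta_{q}G_{ik}+\bar\eta_{p}\eta_{q}G_{il}+\eta_{p}\bar\eta_{q}G_{jk}+\eta_{p}\eta_{q}G_{jl}.
\end{equation}
Apart from the weights, a monomial in these four terms is a factor indexed by $(i,(k,l))$ times a factor indexed by $((k,l),j)$.
Summing over $(k,l)$ is thus a matrix product, and it serves all pairs $(i,j)$ at once.
To state the cost, put $s_{b}:=\log_{m}\min\{b,m^{2}\}$ and
\begin{equation}
M_{1}(b):=b\,mB^{\omega-2+\xi},\qquad
M_{2}(b):=\begin{cases}b^{2}&\text{if }b\le m,\\ b+m^{\omega(s_{b})+\xi}&\text{if }b>m.\end{cases}
\end{equation}

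\begin{lemma}\label{lem:poly}
Let $\pi$ be a polynomial of degree $r$, let $\vc$ be $\bm 0$ or a training input, and let $P,Q\subseteq[n]$ have size at most $b$.
The matrix $[\pi(\langle\x_{p}-\vc,\x_{q}-\vc\rangle)]_{p\in P,q\in Q}$ can be applied to a vector in
$(r+2)^{O(1)}\min\{M_{1}(b),M_{2}(b)\}\log n$ operations.
\end{lemma}

A narrow RBF kernel has no global polynomial approximation of low degree.
We therefore cut the space into random cells and expand the kernel in each cell separately.
The parents of an example may lie far outside its cell.
This does no harm, because Lemma~\ref{lem:poly} rests on an exact identity.

Below, a \emph{list} is a sequence of indices from $[n]$, possibly with repetitions.
For a list $S$, we write $K_{SS}$ for the corresponding $|S|\times|S|$ matrix.

\begin{lemma}\label{lem:radial}
Let $\kappa$ be radial, and let $\theta,\zeta\in(0,1]$.
In $\tO(n)$ expected operations one can set up an implicit symmetric matrix $\widehat K$ such that
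\begin{equation}\label{eq:sandwich}
K\preceq\widehat K\preceq K+\theta I
\end{equation}
with probability at least $1-\zeta$.
For each fixed list $S$ of length $b\le n$, applying $\widehat K_{SS}$ to a vector costs $\tO(M_{1}(b))$ in expectation.
For the RBF kernel with $\Delta\le(\log n)^{O(1)}$, there is also a deterministic construction in which this cost is $\tO(M_{2}(b))$.
\end{lemma}

Under \eqref{eq:sandwich}, $\widehat K$ is the Gram matrix of the vectors $\widehat a_{p}:=(\kappa(\x_{p},\cdot),\bm e_{p})\in\cH_{\kappa}\oplus\bR^{n}$, where $\bm e_{p}$ is column $p$ of $(\widehat K-K)^{1/2}$.
Define the risk $\widehat R[\widehat f]:=\frac\lambda2\|\widehat f\|^{2}+\frac1n\sum_{p}\phi_{p}(\langle\widehat f,\widehat a_{p}\rangle)$ on this space.
The next lemma shows that it suffices to minimize $\widehat R$.

\begin{lemma}\label{lem:perturb}
Let $\kappa$ be radial, and assume \eqref{eq:sandwich} with $\theta\le1$. For every $\valph\in\bR^{n}$,
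\begin{equation}
R[f_{\valph}]-R[f_{\star}]\le
2\chi\Big(\widehat R\Big[\sum_{p}\alpha_{p}\widehat a_{p}\Big]-\min\widehat R\Big)+4\chi^{3}h_{0}\theta.
\end{equation}
\end{lemma}

\section{Recursive sampling approach}
\label{s:rec}
The results of this section hold for every kernel.
For a list $S$, a number $\mu>0$ and a center $g\in\cH_{\kappa}$, define
\begin{equation}
F_{S}(f):=\frac1{|S|}\sum_{p\in S}\phi_{p}(f(\x_{p})),\qquad
\Phi_{S,\mu,g}(f):=F_{S}(f)+\frac\mu2\|f-g\|^{2}.
\end{equation}
In particular, $R=\Phi_{[n],\lambda,0}$.
We first show that solving a problem on $O(L/\mu)$ sampled examples reduces the error by a constant factor.

\begin{lemma}\label{lem:sample}
Fix $f\in\cH_{\kappa}$, and let $W:=\Phi_{S,\mu,g}-\min\Phi_{S,\mu,g}$.
Let $T$ consist of $b\ge16L/\mu$ independent uniform draws from $S$.
Let $f_{+}$ minimize $\Phi_{T,\mu,g_{T}}$, where $g_{T}:=g-(\nabla F_{S}(f)-\nabla F_{T}(f))/\mu$.
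Then $\bE[W(f_{+})]\le W(f)/4$.
\end{lemma}

Multiplying $\mu$ by $\rho$ divides the sample size by $\rho$.
The accelerated proximal point method compensates for this extra regularization with only about $\sqrt\rho$ calls.
Algorithm~\ref{alg:solve} alternates the two reductions. Its parameters are
\begin{equation}
\begin{aligned}
&\varepsilon_{0}:=\frac1{128\chi^{2}},\qquad
\Lambda:=\Big\lceil\log_{2}\frac{3\chi}{\varepsilon_{0}}\Big\rceil,\qquad
\rho:=(3\Lambda^{2})^{1/\xi},\qquad
\mu_{0}:=\lambda,\qquad
\mu_{1}:=\max\Big\{\lambda,\frac{16L}{n}\Big\},\\
&\mu_{\ell+1}:=\min\{\rho\mu_{\ell},2L\}\quad\text{and}\quad
b_{\ell}:=\lceil16L/\mu_{\ell}\rceil\quad\text{for }\ell\ge1.
\end{aligned}
\end{equation}
They satisfy $\lambda\le\mu_{\ell}\le2L$ and $b_{\ell}\le\min\{n,17\chi\}$.

\begin{algorithm}[ht]
\caption{$\textsc{Solve}_{\ell}(S,g,f_{0})$ for minimizing $\Phi_{S,\mu_{\ell},g}$.\label{alg:solve}}
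$u:=f_{0}$, \ $z:=f_{0}$\;
\If{$\mu_{\ell}=2L$}{
  Apply $u:=g-\nabla F_{S}(u)/\mu_{\ell}$ a total of $\Lambda$ times, and \Return $u$\;
}
$a:=\sqrt{\mu_{\ell}/\mu_{\ell+1}}$\;
\For{$\lceil2\Lambda/a\rceil$ outer steps}{
  $v:=(u+az)/(1+a)$, \ $g':=a^{2}g+(1-a^{2})v$, \ $f:=v$\;
  \For{$\Lambda$ inner steps}{
    Draw a list $T$ of $b_{\ell+1}$ independent uniform entries of $S$\;
    $f:=\textsc{Solve}_{\ell+1}\big(T,\ g'-(\nabla F_{S}(f)-\nabla F_{T}(f))/\mu_{\ell+1},\ f\big)$\;
  }
  $z:=u+(f-u)/a$, and then $u:=f$\;
}
\Return $u$\;
\end{algorithm}

\begin{lemma}\label{lem:solve}
Let $\bar f$ minimize $\Phi_{S,\mu_{\ell},g}$.
The output $u$ of $\textsc{Solve}_{\ell}(S,g,f_{0})$ satisfies $\bE\|u-\bar f\|^{2}\le\varepsilon_{0}\|f_{0}-\bar f\|^{2}$.
\end{lemma}

\begin{theorem}\label{thm:reduce}
Let $f^{(0)}:=0$ and $f^{(t)}:=\textsc{Solve}_{0}([n],0,f^{(t-1)})$. For all $t\ge1$,
\begin{equation}
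\bE\big[R[f^{(t)}]-R[f_{\star}]\big]\le2^{-t}h_{0}.
\end{equation}
Suppose that applying $K_{SS}$ to a vector costs at most $M(b)\ge b$ for every list $S$ of length $b$.
Then each round $t$ costs
\begin{equation}\label{eq:round}
\tO\Big(\big(1+\sqrt{\chi/n}\big)M(n)+\sqrt\chi\max_{b\le\min\{n,17\chi\}}\Big(\frac nb\Big)^{\xi}\frac{M(b)}{\sqrt b}\Big).
\end{equation}
\end{theorem}

With $M(b)=O(b^{2})$, this recovers the accelerated bound $\tO(n(n+\sqrt{n\chi}))$.
A faster product gives a better bound.

\section{Runtime}
\label{s:runtime}
\subsection{Upper bound}
Combining the two approaches yields the main result.

\begin{theorem}\label{thm:main}
Let $0<\epsilon\le h_{0}$ and $0<\zeta<1$.
A randomized algorithm finds $\valph$ such that $R[f_{\valph}]-R[f_{\star}]\le\epsilon$ with probability at least $1-\zeta$, at the following expected cost.

(a) For polynomial kernels and for radial kernels of any bandwidth, the cost is
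\begin{equation}
\tO\big((n+\sqrt{n\chi})\,mB^{\omega-2+\xi}\big),
\end{equation}
which is at most $\tO((n+\sqrt{n\chi})\,m^{5/4+\xi})$.

(b) Write $N:=\min\{n,m^{2}\}=m^{s}$.
For polynomial kernels and for the RBF kernel with $\Delta\le(\log n)^{O(1)}$, the cost is
\begin{equation}
\tO\Big(n+\sqrt{n\chi}+\big(1+\sqrt{\chi/N}\big)\,m^{\omega(s)+\xi}\Big).
\end{equation}
\end{theorem}

Part (a) improves the accelerated bound by a polynomial factor whenever $n\ge m^{5/4+c}$ for a constant $c>0$.
For mixing within minibatches, $n\ge m^{1+c}B^{1/4}$ is enough.

The condition on $\Delta$ in part (b) holds when the bandwidth is comparable to the diameter of the data.
For $n\ge m^{17/4+c}$ and small $\xi$, part (b) becomes $\tO(n+\sqrt{n\chi})$.
Up to logarithms, the entire runtime is then equal to the number of \emph{iterations} of accelerated SDCA.
With schoolbook matrix multiplication, the same proof gives part (b) with $2+s$ in place of $\omega(s)$.

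\subsection{Lower bound}
For $n\ge m^{2}\ge\chi$, part (b) reads $\tO(n+m^{\omega(2)+\xi})$.
The first term is the length of the output.
The second is the cost of the classical algorithm for finding a $4$-clique~\cite{eg}.
The next theorem shows that this problem is contained in mixup learning, even with ordinary random mixing and a constant condition number.

\begin{theorem}\label{thm:lower}
Take the RBF kernel with $\sigma=1$.
Let $\phi_{0}$ be the binary cross entropy loss $\log(1+e^{-z})$ or the quadratic hinge loss $\max\{0,1-z\}^{2}/(2\gsm)$.
There are constants $C,c>0$ with the following property.

Let $m$ be a large multiple of $4$, and let $n\ge m^{2}$.
Draw all parents uniformly and all weights from a fixed Beta distribution, independently.
Suppose that, for any $m$ labeled unit vectors in $\bR^{m}$ and any $\lambda\in[C,2C]$, some algorithm reaches primal error $n^{-c}$ in $\mathcal T$ operations with probability at least $1-1/n$.
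Then one can decide whether a graph on $m/4$ vertices has a $4$-clique, with success probability at least $2/3$, in
$O((\mathcal T+n)\log n+m^{\omega+\xi})$ operations.
\end{theorem}

The $4$-clique hypothesis asserts that detection needs $m^{\omega(2)-o(1)}$ time.
It is usually stated for the word RAM~\cite[Hypothesis 1]{dvw}.
If it holds in our arithmetic model, then the exponent in part (b) is optimal over problems with $\chi\le m^{2}\le n$, because $\omega<3\le\omega(2)$.

The connection also runs the other way.
For $\chi\le m$, an arithmetic circuit of size $\mathcal S$ for the weighted $4$-clique sum gives a learning algorithm of cost $\tO(n+\mathcal S+m^{2+\xi})$ for the kernels of part (b).
See Appendix~\ref{a:main}.

\section{Conclusions}
\label{s:concl}
A mixup training set is cheaper to learn from than an unstructured set of the same size, provided that it is sufficiently larger than the original data.
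The saving is polynomial, it holds for every smooth convex loss, and the dependence on the accuracy stays polylogarithmic.

Our bounds give no gain over accelerated methods when $n=O(m)$, as in the experiments of~\cite{obi}.
For extremely large $\chi$, interior point methods have better bounds.
We have not analyzed rounding errors or run experiments, and the best exponents rely on matrix multiplication algorithms that are not known to be practical.
It remains open whether unrestricted mixing allows subquadratic time for every $n\ge m^{1+c}$, and whether the factor $\sqrt{\chi/N}$ is necessary.

\appendices
\section{Facts on smooth functions}
If $h$ is convex and $L'$-smooth with minimum value $0$, then
\begin{equation}\label{eq:smooth}
\|\nabla h(f)\|^{2}\le2L'h(f),\qquad
\sqrt{h(f')}\le\sqrt{h(f)}+\sqrt{L'/2}\,\|f'-f\|.
\end{equation}
The first inequality follows by taking a gradient step.
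The second follows by inserting the first into the quadratic upper bound on $h(f')$.
If $h$ is $\mu$-strongly convex with minimizer $\bar f$, then
\begin{equation}\label{eq:strong}
\mu\|f-\bar f\|\le\|\nabla h(f)\|,\qquad
\frac\mu2\|f-\bar f\|^{2}\le h(f)-h(\bar f).
\end{equation}
Each $\phi_{p}$ is convex and $1/\gsm$-smooth, and $|\phi_{p}'(0)|\le|\phi_{0}'(0)|$.
Hence $R$ and every $F_{S}$ are $L$-smooth.

\section{Proof for Lemma~\ref{lem:poly}}
\label{a:poly}
Put $\Gamma_{ik}:=\langle\xo_{i}-\vc,\xo_{k}-\vc\rangle$.
Any entry of $\Gamma$ is obtained from $G$ in $O(1)$ operations.
Since $\bar\eta_{p}+\eta_{p}=1$, identity \eqref{eq:four} holds for $\langle\x_{p}-\vc,\x_{q}-\vc\rangle$ with $\Gamma$ in place of $G$.
Direct multiplication therefore costs $O((r+1)b^{2})$.
This proves the bound $M_{2}$ for $b\le m$ and the bound $M_{1}$ for $b<B$.

For larger $b$, the multinomial theorem gives
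\begin{equation}
\pi(\langle\x_{p}-\vc,\x_{q}-\vc\rangle)=\sum_{e}\pi_{e}\,
\bar\eta_{p}^{e_{1}+e_{2}}\eta_{p}^{e_{3}+e_{4}}\,
\bar\eta_{q}^{e_{1}+e_{3}}\eta_{q}^{e_{2}+e_{4}}\,
\Gamma_{ik}^{e_{1}}\Gamma_{il}^{e_{2}}\Gamma_{jk}^{e_{3}}\Gamma_{jl}^{e_{4}}.
\end{equation}
The sum is over nonnegative integers with $e_{1}+\dots+e_{4}\le r$, and $\pi_{e}$ is a coefficient of $\pi$ times a multinomial coefficient.
We treat these at most $(r+1)^{4}$ terms one at a time.

Let $\bm v$ be the input vector.
Sort $Q$ by parents, and for each pair $(k,l)$ that occurs compute
\begin{equation}
w_{kl}:=\sum_{q\in Q:\,(i_{q},j_{q})=(k,l)}v_{q}\,\bar\eta_{q}^{e_{1}+e_{3}}\eta_{q}^{e_{2}+e_{4}}.
\end{equation}
At most $\min\{b,m^{2}\}$ pairs occur.
Define $U_{i,(k,l)}:=\Gamma_{ik}^{e_{1}}\Gamma_{il}^{e_{2}}w_{kl}$ and $V_{(k,l),j}:=\Gamma_{jk}^{e_{3}}\Gamma_{jl}^{e_{4}}$.
The term $e$ contributes
$\pi_{e}\bar\eta_{p}^{e_{1}+e_{2}}\eta_{p}^{e_{3}+e_{4}}(UV)_{i_{p}j_{p}}$
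to output coordinate $p$.

The matrices $U$ and $V$ have at most $m\min\{b,m^{2}\}$ entries each.
For $b>m$, their product costs $O(m^{\omega(s_{b})+\xi})$, which proves the bound $M_{2}$.

For the bound $M_{1}$, note that $i_{p}$ and $j_{p}$ lie in the same group.
Only $O(m/B)$ diagonal blocks of $UV$ are therefore needed.
Each is a sum of at most $\lceil b/B\rceil$ products of $B\times B$ matrices.
For $b\ge B$, these cost $O(bmB^{\omega-2+\xi})$ in total.
\tsqed

\section{Proof for Lemma~\ref{lem:radial}}
Let $\delta:=\theta/(6n)$.
We construct a matrix $K'$ whose entries are within $3\delta$ of those of $K$.
Then $\|K'-K\|_{2}\le\theta/2$, so
\begin{equation}
\widehat K:=\tfrac12(K'+K'^{\top})+\tfrac\theta2I
\end{equation}
satisfies \eqref{eq:sandwich}.
Repeated indices in a list are handled by adding their coefficients before the product is taken.
Rescale the inputs so that $\sigma=1$, and consider the RBF kernel first.

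\emph{Local expansion.}
Suppose that $\x_{p}$ and $\x_{q}$ are within distance $\Delta_{0}$ of $\vc$. We have
\begin{equation}\label{eq:local}
K_{pq}=e^{-\|\x_{p}-\vc\|^{2}/2}\,e^{-\|\x_{q}-\vc\|^{2}/2}\exp\langle\x_{p}-\vc,\x_{q}-\vc\rangle.
\end{equation}
Replace the last factor by its Taylor polynomial of degree $r:=\lceil2e\Delta_{0}^{2}+\log_{2}(1/\delta)\rceil$.
The error is at most $\sum_{k>r}(e\Delta_{0}^{2}/k)^{k}\le2^{-r}\le\delta$.
The first two factors are diagonal scalings, so Lemma~\ref{lem:poly} applies to the resulting matrix and to its transpose.
If $\Delta\le(\log n)^{O(1)}$, use this expansion for all entries, with $\vc=\x_{1}$ and $\Delta_{0}=\Delta$.
This proves the last assertion of the lemma.

\emph{Arbitrary bandwidth.}
Draw a scaled random sign matrix $\Pi$ with $d'=O(\log(n/\zeta))$ rows.
By the Johnson--Lindenstrauss lemma~\cite{jl}, with probability at least $1-\zeta$,
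\begin{equation}\label{eq:jl}
\tfrac12\|\x_{p}-\x_{q}\|\le\|\Pi\x_{p}-\Pi\x_{q}\|\le2\|\x_{p}-\x_{q}\|\qquad\text{for all }p,q.
\end{equation}
Each $\Pi\x_{p}$ is computed from the projected originals in $O(d')$ operations.
Put $r_{0}:=\sqrt{2\log(1/\delta)}$, and partition $\bR^{d'}$ by a uniformly shifted grid of side $4d'r_{0}$.
For each cell $C$, define
\begin{equation}
P_{C}:=\{p:\Pi\x_{p}\in C\},\qquad
Q_{C}:=\{q:\operatorname{dist}_{\infty}(\Pi\x_{q},C)\le2r_{0}\}\supseteq P_{C}.
\end{equation}
An interval of length $4r_{0}$ meets $1+1/d'$ grid intervals on average, independently across coordinates.
Each $q$ therefore belongs to $(1+1/d')^{d'}\le e$ sets $Q_{C}$ in expectation.
Binary search and sorting produce all nonempty sets in $\tO(n)$ expected operations.

For each cell with $P_{C}\ne\emptyset$, fix one of its training inputs as the center $\vc$.
For $p\in P_{C}$ and $q\in Q_{C}$, let $K'_{pq}$ be the truncation of \eqref{eq:local} with $\Delta_{0}:=8\sqrt{d'}(d'+1)r_{0}$.
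For $p\in P_{C}$ and $q\notin Q_{C}$, let $K'_{pq}:=0$.

Assume \eqref{eq:jl}.
The inputs indexed by $Q_{C}$ have diameter at most $\Delta_{0}$, so the error in the first case is at most $\delta$.
In the second case $\|\x_{p}-\x_{q}\|>r_{0}$, so $K_{pq}\le\delta$.

The degree $r$ is polylogarithmic.
Applying Lemma~\ref{lem:poly} in each cell costs $\tO(\sum_{C}M_{1}(|S\cap Q_{C}|))$.
Since $M_{1}$ is linear, the expectation is $\tO(M_{1}(b))$.
This cost bound does not require \eqref{eq:jl}.

\emph{Other radial kernels.}
By the moment condition, all but mass $\delta$ of $\varrho$ lies in $O(\log(1/\delta))$ dyadic intervals $[u_{0},2u_{0})$ with $|\log u_{0}|=O(\log(1/\delta))$.
For any $t\ge0$, the function $u\mapsto e^{-ut}$ is bounded by $1$ on the complex disc with center and radius $3u_{0}/2$.
By Cauchy's estimate, its Taylor polynomial of degree $2k-1$ at that center has error at most $\sum_{j\ge2k}3^{-j}=\frac32\,9^{-k}$ on the interval.

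The Gauss rule with at most $k$ nodes for $\varrho$ on this interval has positive weights and is exact for that polynomial.
Its error is thus at most $3\cdot9^{-k}$ times the mass of the interval.
Taking $k=O(\log(1/\delta))$, we approximate \eqref{eq:radial} uniformly within $2\delta$ by $O(\log^{2}(1/\delta))$ RBF kernels, with positive weights of sum at most $1$.
Apply the grid construction to each of them, using the same $\Pi$, and add the results with these weights.
The entrywise error is at most $3\delta$.
\tsqed

\section{Proof for Lemma~\ref{lem:perturb}}
Here $\Rmx=1$ and $\|\bm e_{p}\|^{2}\le\theta$.
Hence $\|\widehat a_{p}\|^{2}\le2$, and $\widehat R$ is $2L$-smooth.
Let $\widehat f_{\star}=(f_{1},\bm w)$ minimize $\widehat R$, and put $z_{p}:=\langle\widehat f_{\star},\widehat a_{p}\rangle$.
Applying \eqref{eq:strong} at the origin gives $\|\widehat f_{\star}\|\le\sqrt2|\phi_{0}'(0)|/\lambda$. Therefore
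\begin{equation}
|\phi_{p}'(z_{p})|\le|\phi_{0}'(0)|\Big(1+\frac{2}{\lambda\gsm}\Big)\le2\chi|\phi_{0}'(0)|.
\end{equation}
The optimality condition $\bm w=-(\lambda n)^{-1}\sum_{p}\phi_{p}'(z_{p})\bm e_{p}$ now yields $L\|\bm w\|^{2}\le4\chi^{3}h_{0}\theta$.

Since $\widehat R[(f,\bm 0)]=R[f]$ for all $f$, we have $\min\widehat R\le R[f_{\star}]$. Thus
\begin{equation}
R[f_{\valph}]-R[f_{\star}]\le\widehat R[(f_{\valph},\bm 0)]-\min\widehat R
\le L\|f_{\valph}-f_{1}\|^{2}+L\|\bm w\|^{2}.
\end{equation}
Finally, $\|f_{\valph}-f_{1}\|\le\|\sum_{p}\alpha_{p}\widehat a_{p}-\widehat f_{\star}\|$, and \eqref{eq:strong} bounds the square of this norm by $2/\lambda$ times the error in $\widehat R$.
\tsqed

\section{Proof for Lemma~\ref{lem:sample}}
Let $\bar f$ minimize $\Phi_{S,\mu,g}$, and define
\begin{equation}
H_{p}(u):=\phi_{p}(u(\x_{p}))-\phi_{p}(\bar f(\x_{p}))-\phi_{p}'(\bar f(\x_{p}))\big(u(\x_{p})-\bar f(\x_{p})\big).
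\end{equation}
This function is convex and $L$-smooth, and it has minimum value $0$ at $\bar f$.
Let $H_{S}$ and $H_{T}$ be its averages over the two lists.
The optimality of $\bar f$ gives $W(u)=H_{S}(u)+\frac\mu2\|u-\bar f\|^{2}$.
It also shows that $\Phi_{T,\mu,g_{T}}$ differs by a constant from
\begin{equation}
J(u):=H_{T}(u)+\langle v,u-\bar f\rangle+\frac\mu2\|u-\bar f\|^{2},\qquad
v:=\nabla H_{S}(f)-\nabla H_{T}(f).
\end{equation}
Put $X:=\bE[H_{S}(f_{+})]$, $Y:=\bE[H_{T}(f_{+})]$, $Z:=\frac\mu2\bE\|f_{+}-\bar f\|^{2}$ and $A:=H_{S}(f)\le W(f)$.
We must bound $X+Z$.

We first bound the error on the sample.
Strong convexity gives $J(f_{+})+\frac\mu2\|f_{+}-\bar f\|^{2}\le J(\bar f)=0$. Hence
\begin{equation}
H_{T}(f_{+})+\frac\mu2\|f_{+}-\bar f\|^{2}
\le\|v\|\,\|f_{+}-\bar f\|-\frac\mu2\|f_{+}-\bar f\|^{2}\le\frac{\|v\|^{2}}{2\mu}.
\end{equation}
Independence of the draws and \eqref{eq:smooth} give $\bE\|v\|^{2}\le2LA/b$. Therefore
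\begin{equation}\label{eq:YZ}
Y+Z\le A/16.
\end{equation}

We next compare $X$ with $Y$.
Replace the first entry $p$ of $T$ by an independent draw $q$ from $S$.
Let $J'$ be the resulting objective and $f_{+}'$ its minimizer.
By \eqref{eq:strong} and $\nabla J(f_{+})=0$,
\begin{equation}
\mu\|f_{+}-f_{+}'\|\le\|\nabla J'(f_{+})\|
=\frac1b\big\|\nabla H_{q}(f_{+})-\nabla H_{p}(f_{+})-\nabla H_{q}(f)+\nabla H_{p}(f)\big\|.
\end{equation}
Independence gives $\bE[H_{q}(f_{+})]=X$, and symmetry gives $\bE[H_{p}(f_{+})]=\bE[H_{q}(f_{+}')]=Y$.
Squaring and using \eqref{eq:smooth}, we obtain
\begin{equation}
L\,\bE\|f_{+}-f_{+}'\|^{2}\le\frac{8L^{2}}{\mu^{2}b^{2}}(X+Y+2A)\le\frac{X+Y+2A}{32}.
\end{equation}
Also by \eqref{eq:smooth}, $H_{q}(f_{+})\le2H_{q}(f_{+}')+L\|f_{+}-f_{+}'\|^{2}$.
Taking expectations gives $X\le2Y+(X+Y+2A)/32$, that is, $31X\le65Y+2A$.
Together with \eqref{eq:YZ}, this yields
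\begin{equation}
X+Z\le\frac{65}{31}\cdot\frac A{16}+\frac{2A}{31}=\frac{97}{496}A\le\frac{W(f)}4.
\end{equation}
\tsqed

\section{Proof for Lemma~\ref{lem:solve}}
We use downward induction on $\ell$.
If $\mu_{\ell}=2L$, the update is a $\frac12$-contraction with fixed point $\bar f$, and $4^{-\Lambda}\le\varepsilon_{0}$.
Otherwise write $\mu:=\mu_{\ell}$, $\mu':=\mu_{\ell+1}$ and $\Phi:=\Phi_{S,\mu,g}$, and assume the claim at level $\ell+1$.
Each one-step estimate below is conditional on the past.

\emph{Inner loop.}
Let $u^{+}$ minimize $\Phi_{S,\mu',g'}$, and let $W:=\Phi_{S,\mu',g'}-\Phi_{S,\mu',g'}(u^{+})$.
The function $W$ is $2\chi\mu'$-smooth.
Consider an inner step that starts from $f$.
Let $f_{+}$ be the exact solution of the sampled problem, and let $\widetilde f$ be the returned function.
Lemma~\ref{lem:sample}, \eqref{eq:strong} and the triangle inequality give
$(\bE\|f-f_{+}\|^{2})^{1/2}\le\frac32\sqrt{2W(f)/\mu'}$.
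The induction hypothesis, applied for each $T$, gives $\bE\|\widetilde f-f_{+}\|^{2}\le\varepsilon_{0}\bE\|f-f_{+}\|^{2}$.
By \eqref{eq:smooth} and Minkowski's inequality,
\begin{equation}
\big(\bE[W(\widetilde f)]\big)^{1/2}
\le\Big(\frac12+\frac32\sqrt{2\chi\varepsilon_{0}}\Big)\sqrt{W(f)}\le\frac{11}{16}\sqrt{W(f)}.
\end{equation}
Each inner step therefore at least halves $\bE[W]$. At the end of the inner loop,
\begin{equation}\label{eq:inner}
\bE\|f-u^{+}\|^{2}\le2\chi2^{-\Lambda}\|v-u^{+}\|^{2}\le\varepsilon_{0}\|v-u^{+}\|^{2}.
\end{equation}

\emph{An exact outer step.}
Put $\nu:=\mu'-\mu=\mu'(1-a^{2})$.
Up to a constant, $\Phi_{S,\mu',g'}=\Phi+\frac\nu2\|\cdot-v\|^{2}$. Thus, for every $w$,
\begin{equation}\label{eq:three}
\Phi(u^{+})+\frac\nu2\|u^{+}-v\|^{2}+\frac{\mu'}2\|w-u^{+}\|^{2}\le\Phi(w)+\frac\nu2\|w-v\|^{2}.
\end{equation}
Define $V(u,z):=\Phi(u)-\Phi(\bar f)+\frac\mu2\|z-\bar f\|^{2}$ and $z^{+}:=u+(u^{+}-u)/a$.
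Choose $w:=(1-a)u+a\bar f$. Then
\begin{equation}
w-u^{+}=a(\bar f-z^{+}),\qquad
w-v=-a\,\frac{a(u-\bar f)+(z-\bar f)}{1+a}.
\end{equation}
Strong convexity of $\Phi$ and convexity of the squared norm give
\begin{equation}
\begin{aligned}
\Phi(w)-\Phi(\bar f)&\le(1-a)\big(\Phi(u)-\Phi(\bar f)\big)-\frac\mu2a(1-a)\|u-\bar f\|^{2},\\
\frac\nu2\|w-v\|^{2}&\le\frac\mu2(1-a)\big(a\|u-\bar f\|^{2}+\|z-\bar f\|^{2}\big).
\end{aligned}
\end{equation}
Inserting these into \eqref{eq:three} shows that $V(u^{+},z^{+})\le(1-a)V(u,z)$.

\emph{The actual outer step.}
Taking $w=\bar f$ in \eqref{eq:three} gives $\|v-u^{+}\|\le\|v-\bar f\|$ when $\nu>0$.
The same holds when $\nu=0$, since then $u^{+}=\bar f$.
As $v$ is a convex combination of $u$ and $z$, we also have $\|v-\bar f\|^{2}\le2V(u,z)/\mu$.
By \eqref{eq:inner}, the error $e:=f-u^{+}$ thus satisfies $\bE\|e\|^{2}\le2\varepsilon_{0}V(u,z)/\mu$.

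The algorithm moves to $(u^{+}+e,\ z^{+}+e/a)$.
The quantity $\sqrt V$ is the Euclidean norm of the pair $\big(\sqrt{\Phi(u)-\Phi(\bar f)},\ \sqrt{\mu/2}\,\|z-\bar f\|\big)$.
By \eqref{eq:smooth}, the error $e$ increases it by at most
$\sqrt{(L+\mu+\mu')/2}\,\|e\|\le\sqrt{2\chi\mu}\,\|e\|$.
Since $a^{2}\ge1/(2\chi)$, the new value of $V$ obeys
\begin{equation}
(\bE[V_{\text{new}}])^{1/2}\le\big(\sqrt{1-a}+\sqrt{4\chi\varepsilon_{0}}\big)\sqrt{V}\le(1-a/4)\sqrt V.
\end{equation}
Hence $\bE[V_{\text{new}}]\le e^{-a/2}V$.
Initially $V\le\frac32\chi\mu\|f_{0}-\bar f\|^{2}$.
After $\lceil2\Lambda/a\rceil$ outer steps,
$\bE\|u-\bar f\|^{2}\le3\chi e^{-\Lambda}\|f_{0}-\bar f\|^{2}\le\varepsilon_{0}\|f_{0}-\bar f\|^{2}$.
\tsqed

\section{Proof for Theorem~\ref{thm:reduce}}
\emph{Convergence.}
Applying \eqref{eq:strong} at the origin gives $\|f_{\star}\|^{2}\le h_{0}/\lambda$.
By Lemma~\ref{lem:solve} and the $L$-smoothness of $R$, the expected error after $t\ge1$ rounds is at most $\frac12\chi\varepsilon_{0}^{t}h_{0}\le2^{-t}h_{0}$.

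\emph{Implementation.}
A call receives the values of $g$ and $f_{0}$ on its list $S$.
It stores each function as a linear combination of $g$, $f_{0}$ and the functions $\kappa(\x_{p},\cdot)$ with $p\in S$, and it returns its output in the same form.
Evaluating such a function on $S$ takes one product with $K_{SS}$.
These values determine the coefficients of $\nabla F_{S}$ and $\nabla F_{T}$.

An inner step uses one product to evaluate $f$ and one to evaluate the new center.
It passes their values on $T$ to the recursive call.
All entries of $T$ come from $S$, so the returned combination can be rewritten in the caller's form in $O(|S|)$ operations.
Apart from the recursive call, an inner step therefore costs $O(M(|S|))$.
At the top level $g=0$ and $f^{(0)}=0$, so each $f^{(t)}$ is obtained in the form $f_{\valph}$.

\emph{Counting calls.}
A call at level $\ell$ makes at most $3\Lambda^{2}\sqrt{\mu_{\ell+1}/\mu_{\ell}}$ inner steps.
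At level $0$ this is $\tO(1+\sqrt{\chi/n})$, which gives the first term of \eqref{eq:round}.

The number of calls at level $\ell\ge1$ is at most $\rho^{\xi\ell}\sqrt{\mu_{\ell}/\lambda}$.
For every level that is reached, we have $\mu_{\ell}\ge\rho^{\ell-2}\mu_{1}$, $\mu_{1}\ge16L/n$ and $\mu_{\ell}\le18L/b_{\ell}$.
The number of calls is thus at most
\begin{equation}
\rho^{2\xi}\,(2n/b_{\ell})^{\xi}\sqrt{18\chi/b_{\ell}}.
\end{equation}
Each of them costs $O(\Lambda^{2}\sqrt\rho\,M(b_{\ell}))$, excluding its recursive calls.
Both $\Lambda$ and $\rho$ are polylogarithmic, and there are $O(\log n)$ levels.
Summing over the levels gives the second term of \eqref{eq:round}.
\tsqed

\section{Proof for Theorem~\ref{thm:main}}
\label{a:main}
\emph{Accuracy.}
Run $t:=\lceil\log_{2}(16\chi h_{0}/(\epsilon\zeta))\rceil$ rounds.
For a polynomial kernel, Lemma~\ref{lem:poly} gives exact products, and the claim follows from Theorem~\ref{thm:reduce} and Markov's inequality.

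For a radial kernel, apply Lemma~\ref{lem:radial} with $\theta:=\epsilon/(8\chi^{3}h_{0})$ and failure probability $\zeta/2$.
Run the algorithm on $\widehat K$, with $2$ in place of $\Rmx^{2}$.
The proof of Theorem~\ref{thm:reduce} uses only that the features are vectors in a Hilbert space with norm at most $\Rmx$.
Under \eqref{eq:sandwich} it therefore applies to $\widehat R$, with $\chi$ and $h_{0}$ at most doubled.
The expected error in $\widehat R$ is at most $2^{1-t}h_{0}\le\epsilon\zeta/(8\chi)$.
This error exceeds $\epsilon/(4\chi)$ with probability at most $\zeta/2$.
Outside the two failure events, Lemma~\ref{lem:perturb} bounds the error in $R$ by $\epsilon$.

\emph{Cost.}
The schedule of calls is deterministic, and the lists are drawn independently of $\widehat K$.
We may therefore use expected product costs in \eqref{eq:round}.
For $M=\tO(M_{1})$, the inequality $(n/b)^{\xi}\sqrt b\le\sqrt n$ proves part (a).

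For part (b), take $M=\tO(M_{2})$.
The first term of \eqref{eq:round} is within the claimed bound because $n\ge N$.
By \eqref{eq:omega}, the convex function $\omega(\cdot)$ lies above a line of slope $\omega/3>1/2$ and touches it at $1$.
Hence $\omega(s')-s'/2$ is increasing for $s'\ge1$, and it is at least $3/2$.
Treating $b\le m$ and $b>m$ separately, we get
\begin{equation}
\frac{M_{2}(b)}{\sqrt b}\le\sqrt b+\frac{m^{\omega(s)+\xi}}{\sqrt N}\qquad\text{for all }b\le n.
\end{equation}
The second term of \eqref{eq:round} is thus
$\tO(\sqrt{n\chi}+n^{\xi}m^{\omega(s)+\xi}\sqrt{\chi/N})$.
If $n\le m^{16}$, then $n^{\xi}\le m^{16\xi}$.
If $n>m^{16}$, then $n^{\xi}m^{\omega(2)+\xi-1}\le n^{1/4}m^{4}\le\sqrt n$.
Running the algorithm with $\xi/17$ in place of $\xi$ proves part (b).
\tsqed

We also justify the last remark of Section~\ref{s:runtime}.
The weighted $4$-clique sum is the polynomial
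$\sum_{i,j,k,l}A^{(1)}_{ij}A^{(2)}_{kl}A^{(3)}_{ik}A^{(4)}_{il}A^{(5)}_{jk}A^{(6)}_{jl}$
in six $m\times m$ matrices.
The matrix $UV$ of Appendix~\ref{a:poly} is a value of its gradient with respect to $A^{(1)}$.
By the Baur--Strassen theorem~\cite{baur}, a circuit of size $\mathcal S$ for the polynomial gives one of size $O(\mathcal S)$ for the gradient.
Use this circuit at level $0$ and direct multiplication at the other levels.
For $\chi\le m$, the count in the proof of Theorem~\ref{thm:reduce} becomes $\tO(n+\mathcal S+n^{\xi}m^{2})$.
Since $n^{\xi}m^{2}\le n+m^{2/(1-\xi)}$, rescaling $\xi$ gives the remark.

\section{Proof for Theorem~\ref{thm:lower}}
\emph{The instances.}
Identify $[m]$ with four copies $V_{1},\dots,V_{4}$ of the vertex set.
Join two vertices in different copies when they are adjacent in the input graph.
Let $A$ be the adjacency matrix of the new graph.
The new graph has a $4$-clique exactly when the input graph does.

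Let $\bm t\in\{0,1\}^{6}$ have one coordinate for each pair of copies.
Let $A^{\bm t}$ keep the edges between two copies if their coordinate is $1$, and delete them otherwise.
Put $\tau:=1/(2m)$.
The matrix $G^{\bm t}:=I+\tau A^{\bm t}$ is positive definite with unit diagonal.
Block Cholesky factorization produces unit vectors in $\bR^{m}$ with this Gram matrix in $O(m^{\omega+\xi})$ operations~\cite{bunch}.
Take them as the originals, all with label $+1$.
Draw the parents and weights once, and use them in all $64$ instances.
Define
\begin{equation}
Z^{\bm t}:=\sum_{p,q}\kappa(\bm 0,\x_{p})\,\kappa(\x_{p},\x_{q})\quad\text{in instance }\bm t,
\qquad Z:=\sum_{\bm t}(-1)^{|\bm t|}Z^{\bm t}.
\end{equation}

\emph{The number $Z$ detects cliques.}
Let $\vc_{p}\in\bR^{m}$ be the vector of mixing coefficients of example $p$.
The term $(p,q)$ of $Z^{\bm t}$ is
\begin{equation}
\exp\Big(-\tfrac12\vc_{p}^{\top}G^{\bm t}\vc_{p}-\tfrac12(\vc_{p}-\vc_{q})^{\top}G^{\bm t}(\vc_{p}-\vc_{q})\Big).
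\end{equation}
Let $(i,j)$ and $(k,l)$ be the parents of $p$ and $q$.
If these miss one of the copies, the term does not depend on some coordinate of $\bm t$, so it cancels in $Z$.

Otherwise the four parents lie in different copies, and each pair of them has its own coordinate of $\bm t$.
Write $c_{u}$ for the mixing coefficient of parent $u$.
The contribution to $Z$ is
\begin{equation}\label{eq:six}
e^{-\|\vc_{p}\|^{2}-\|\vc_{q}\|^{2}/2}\prod_{\{u,v\}\subset\{i,j,k,l\}}\big(1-e^{\tau A_{uv}w_{uv}}\big),
\end{equation}
where $w_{ij}=-2c_{i}c_{j}$, $w_{kl}=-c_{k}c_{l}$, and $w_{uv}=c_{u}c_{v}$ for the other four pairs.
Two of the six factors are nonnegative and four are nonpositive.
Hence \eqref{eq:six} is nonnegative, and it vanishes unless the parents form a clique.

If they form a clique and $\eta_{p},\eta_{q}\in[\frac14,\frac34]$, each factor has modulus at least $\tau/32$.
In that case $Z\ge e^{-3/2}(\tau/32)^{6}=\Omega(m^{-6})$.
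Let $\beta_{0}>0$ be the probability of $[\frac14,\frac34]$ under the Beta distribution.
For a fixed clique, the first $m^{2}/2$ draws contain a suitable $p$, and the next $m^{2}/2$ contain a suitable $q$, with probability at least $(1-e^{-\beta_{0}/2})^{2}$.
Thus $Z=0$ when there is no clique, and $Z=\Omega(m^{-6})$ with constant probability when there is one.

\emph{Recovering $Z^{\bm t}$ from trained predictors.}
For both losses, $\phi_{0}'$ agrees on $[-1,1]$ with a function $\psi$ that is holomorphic near the closed unit disc, and $\psi(0)\psi'(0)\ne0$.
Let $C_{0}\ge1$ bound $|\psi|$ and $|\psi'|$ on that disc.
For complex $|u|\le1$, consider the map
\begin{equation}
\bm z\mapsto-\frac{u}{2C_{0}n}K\psi(\bm z),
\end{equation}
with $\psi$ applied to each coordinate.
It is a $\frac12$-contraction of the unit polydisc in the maximum norm.
Its fixed point $\bm z(u)$ is a uniform limit of holomorphic iterates, so it is holomorphic for $|u|<1$. So is
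\begin{equation}
\Psi(u):=-\frac{u}{2C_{0}n}\sum_{p}\kappa(\bm 0,\x_{p})\,\psi(z_{p}(u)),
\end{equation}
and $|\Psi|\le\frac12$.
For real $u\in(0,1)$, the fixed point is real, and its equation is the optimality condition for $R$ with $\lambda=2C_{0}/u$.
Hence $\Psi(u)=f_{\star}(\bm 0)$ for this $\lambda$.
Since $\bm z(u)=-u\psi(0)K\bm 1/(2C_{0}n)+O(u^{2})$, the coefficient of $u^{2}$ in $\Psi$ is
\begin{equation}
\frac{\psi(0)\psi'(0)}{4C_{0}^{2}n^{2}}\,Z^{\bm t}.
\end{equation}

Put $r:=\lceil6\log_{3}n\rceil$ and $x_{a}:=1+a/r$ for $a=0,\dots,r$.
Run the assumed algorithm with $\lambda=200C_{0}/x_{a}$.
These values lie in $[C,2C]$ for $C:=100C_{0}$.
By \eqref{eq:strong}, the prediction of the output at $\bm 0$ is within $\sqrt{2n^{-c}/\lambda}$ of $\Psi(x_{a}/100)$.
This is at most $50^{-r}$ for a large constant $c$.
Each prediction takes $O(n)$ operations.

By Cauchy's estimate, $x\mapsto\Psi(x/100)$ is within $50^{-r}$ of its Taylor polynomial of degree $r$ at $0$, for all $x\in[1,2]$.
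The absolute values of all coefficients of all Lagrange polynomials for the nodes $x_{a}$ sum to at most
\begin{equation}
\sum_{a=0}^{r}\frac{3^{r}r^{r}}{a!\,(r-a)!}\le(6e)^{r}.
\end{equation}
Interpolating the predictions therefore gives the coefficient of $x^{2}$ with error at most $2(6e/50)^{r}\le2\cdot3^{-r}\le2n^{-6}$.
This determines each $Z^{\bm t}$, and hence $Z$, with error $O(n^{-4})=O(m^{-8})$.
For large $m$, that accuracy separates the two cases.

We have used $O(\log n)$ runs, and they all succeed with probability $1-o(1)$.
Repeating the construction a constant number of times raises the success probability to $2/3$.
\tsqed

\end{document}
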